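\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Fm}{F_{\max}}

\title{On the Exactness of a Convex Model for the Joint Design of\\ Track Profile and Train Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the convex relaxation of energy-efficient train control studied by Lu, Feng and Wu is exact when the altitudes of the track are optimized together with the driving. On a given track the relaxation can have a gap, even for their own train. We prove that it has none on the best track. The design may be restricted by gradient limits, an arbitrary floor and a concave ceiling. The result holds for every feasible journey time, with arbitrary speed limits, the full Davis resistance, regeneration, and force and power limits in both traction and braking. We assume that the brakes can hold the train on the steepest permitted descent and that the segments obey an explicit length bound. One second-order cone program then gives a globally optimal track and speed trajectory. The geometric condition is sharp: the relaxation is exact for all such trains under a given ceiling, or on a given track, if and only if that profile is concave. Without obstacles, and with a uniform speed limit, some optimal track consists of three gradients and two transition segments.
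\end{abstract}

\section{Introduction}
Energy-efficient train control (EETC) seeks the speed trajectory that covers a route in a prescribed time with the least energy. That energy also depends on the vertical profile of the route, which the designer of a new tunnel can choose. Earlier work falls into two groups, according to whether the profile is given or chosen.

In the first group the profile is given. The maximum principle describes the optimal driving \cite{Khmelnitsky,Albrecht}, and conic relaxations are used to compute it \cite{Jibrin,Feng}. Lu, Feng and Wu \cite{Lu} pass from a non-convex ``Model A'' to a convex ``Model B'' by replacing $1/v_i$ and $v_i^2$ with variables $\alpha_i\ge1/v_i$ and $\beta_i\ge v_i^2$, and they argue that nothing is lost. Their argument assumes that the solution is slack at the last node, and its conclusion does not hold on every track (Section~\ref{sec:num}). Exactness has since been proved for related models. Moehle \cite{Moehle} treats a time-domain model with unlimited brakes. Heuts and Donkers \cite{Heuts} use duality in a framework whose eco-driving instance has neither a linear drag term nor speed-dependent force limits. The closest result is that of Ardizzoni, Consolini, Laurini and Locatelli \cite{Ardizzoni}. Under conditions on the data, they prove exactness for a weighted sum of time and energy, with a power limit, on an assigned path.

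In the second group the profile is chosen. It has long been known that a dip between stations saves energy \cite{Hoang,Kim}. Profiles and driving have been optimized by Powell's method \cite{Yeh}, by a genetic algorithm \cite{WangGA}, and by an iterative two-stage method using dynamic programming \cite{WangDP}. We know of no earlier proof that a convex program solves the joint problem exactly.

The altitudes enter Model B linearly, so the model stays convex when they become variables. We prove that it is then exact, although the design set generally contains tracks on which it is not. As a special case we obtain exactness on every fixed concave track, for every feasible timetable and with all the terms of the model of \cite{Lu}. The adjoint variable, the function $v^2R'(v)$ and the notion of a steep gradient used below come from the classical theory \cite{Khmelnitsky,Albrecht}. The new steps are a comparison obtained by raising part of the track and an invariant for braking phases.

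Section~\ref{sec:models} gives the two models, and Section~\ref{sec:exact} proves exactness. Section~\ref{sec:geom} shows that concavity is necessary and finds the shape of the best track. Section~\ref{sec:num} gives a numerical case, and Section~\ref{sec:concl} concludes.

\section{Two Joint Design Models}
\label{sec:models}

\subsection{The non-convex model}
We use the discretization of \cite{Lu}. Segment $i=1,\dots,N$ has length $\Delta d$ and joins node $i-1$ to node $i$. Node $i$ has altitude $H_i$, speed $v_i$ and speed limit $V_i$, with $v_0=0$. A stop at the destination is represented by a small $V_N$. The train has mass $M$ and resistance $R(v)=A+Bv+Cv^2$, where $A\ge0$ and $B,C>0$. Put
\[
m=\frac{M}{2\Delta d},\qquad G_i=\frac{Mg(H_i-H_{i-1})}{\Delta d},\qquad \phi(F)=\max\{F/\eta_t,\ \eta_bF\},
\]
where $\eta_t,\eta_b\in(0,1]$ are the traction and braking efficiencies. Thus $G_i$ is the gradient force, and an effort $F_i$ uses electrical energy $\phi(F_i)\Delta d$.

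The station altitudes $H_0$ and $H_N$ are given. The set $\mathcal H$ of admissible tracks is defined by gradient limits, a floor and a ceiling:
\begin{equation}\label{eq:track}
G^-\le G_i\le G^+\quad(1\le i\le N),\qquad \underline H_i\le H_i\le\overline H_i\quad(0\le i\le N).
\end{equation}
We write $\overline G_i$ for the gradient forces of the ceiling. A profile is \emph{concave} if its gradient forces are non-increasing. The objective is
\begin{equation}\label{eq:obj}
f=\Delta d\sum_{i=1}^N\phi(F_i)+J(H).
\end{equation}
Here $J$ is finite, convex and non-increasing in each of $H_1,\dots,H_{N-1}$. It can represent the cost of depth, and it may be zero.

\textbf{Model A} minimizes \eqref{eq:obj} subject to $H\in\mathcal H$ and
\begin{gather*}
0<v_i\le V_i,\qquad \sum_{i=1}^N\frac{\Delta d}{v_i}=T,\qquad F_i=m(v_i^2-v_{i-1}^2)+R(v_i)+G_i,\\
|F_i|\le\Fm,\qquad -P_b/v_i\le F_i\le P_t/v_i ,
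\end{gather*}
where $T$ is the journey time and $\Fm,P_t,P_b>0$ are the force and power limits. Taking $\underline H=\overline H$ and $J=0$ gives the fixed-track model of \cite{Lu}.

\subsection{The relaxed model}
\textbf{Model B} minimizes \eqref{eq:obj} subject to $H\in\mathcal H$, $\beta_0=0$, $v_i>0$ and
\begin{gather}
\alpha_i\ge1/v_i,\qquad \beta_i\ge v_i^2,\label{eq:relax}\\
\beta_i\le V_i^2,\qquad \sum_{i=1}^N\alpha_i=T/\Delta d,\label{eq:time}\\
F_i=m(\beta_i-\beta_{i-1})+A+Bv_i+C\beta_i+G_i,\label{eq:dyn}\\
|F_i|\le\Fm,\qquad -P_b\alpha_i\le F_i\le P_t\alpha_i.\label{eq:bounds}
\end{gather}
We impose \eqref{eq:relax} for all $1\le i\le N$, whereas \cite{Lu} omits $\beta_N\ge v_N^2$. Model B is convex with a compact feasible set. It is a second-order cone program if $J$ is piecewise linear. An index is \emph{tight} if both inequalities in \eqref{eq:relax} are equalities there. The feasible points at which every index is tight are those of Model A.

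\subsection{Analysis of the optimality conditions}
Fix an optimal solution of Model B, with value $f^*$. We use Fritz John multipliers, so that no constraint qualification is needed. Let $\mathcal P$ be the polyhedron given by the affine constraints and the inactive bounds $v_i\ge\Delta d/(2T)$. If finitely many finite convex functions are nowhere simultaneously negative on a convex set, then a non-trivial non-negative combination of them is non-negative on that set \cite[Theorem 21.1]{Rockafellar}. Hence there are $\theta,\sigma_i,\gamma_i\ge0$, not all zero, such that
\[
\frac{\theta}{\Delta d}(f-f^*)+\sum_i\sigma_i(1/v_i-\alpha_i)+\sum_i\gamma_i(v_i^2-\beta_i)\ge0\quad\text{on }\mathcal P .
\]
Our solution minimizes the left side, with value zero. In particular, $\sigma_i>0$ implies $\alpha_i=1/v_i$, and $\gamma_i>0$ implies $\beta_i=v_i^2$.

Since $\mathcal P$ is a polyhedron, its constraints have Lagrange multipliers. Let $\lambda$ belong to the journey time and $p_i$ to \eqref{eq:dyn}. Let $\nu_i$ belong to the speed limit, $\mu_i^t,\mu_i^b$ to the traction and braking power limits, and $\rho_i^t,\rho_i^b$ to the corresponding force limits. These last five are non-negative and vanish on inactive constraints. With $p_{N+1}=0$, stationarity in $\alpha_i,v_i,\beta_i,F_i$ and $H$ reads
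\begin{align}
&\sigma_i=\lambda-P_t\mu_i^t-P_b\mu_i^b,\label{eq:Ka}\\
&\sigma_i=Bp_iv_i^2+2\gamma_iv_i^3,\label{eq:Kv}\\
&m(p_{i+1}-p_i)=Cp_i-\gamma_i+\nu_i,\label{eq:Kb}\\
&p_i\in\theta\,\partial\phi(F_i)+\mu_i^t+\rho_i^t-\mu_i^b-\rho_i^b,\label{eq:KF}\\
&H\text{ minimizes }\ \theta J(H)/\Delta d+\textstyle\sum_ip_iG_i\ \text{ over }\mathcal H.\label{eq:KH}
\end{align}
The number $p_i$ is the price of mechanical energy on segment $i$.

\section{Proof of Exactness on the Optimal Track}
\label{sec:exact}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:brake}--\ref{as:ceil} below hold and that Model B is feasible. Then every optimal solution of Model B is tight at every index. Consequently Model A is feasible, and the two models have the same optimal value and the same optimal solutions.
\end{theorem}

We use the following notation:
\begin{itemize}
\item $V=\max_iV_i$ is the line speed, and $w_t=P_t/\Fm$ and $w_b=P_b/\Fm$ are the base speeds;
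\item $\overline F_t(v)=\min\{\Fm,P_t/v\}$ and $\overline F_b(v)=\min\{\Fm,P_b/v\}$;
\item $\psi(v)=v^2R'(v)=Bv^2+2Cv^3$, $\pi_t=\theta/\eta_t$ and $\pi_b=\theta\eta_b$, so that $0\le\pi_b\le\pi_t$;
\item $u_i=\sqrt{\beta_i}\ge v_i$ and $n_i=F_i-A-Bv_i-C\beta_i$.
\end{itemize}
Equation \eqref{eq:dyn} then becomes
\begin{equation}\label{eq:net}
m(\beta_i-\beta_{i-1})=n_i-G_i .
\end{equation}

\begin{assumption}\label{as:brake}
The brakes hold the train on the steepest permitted descent: $\overline F_b(V)+A+G^->0$.
\end{assumption}

\begin{assumption}\label{as:mesh}
The segments satisfy $\Fm\Delta d\le Mw_b^2$. Equivalently, $P_b\le2mw_b^3$.
\end{assumption}

\begin{assumption}\label{as:ceil}
Whenever $h<i$ and $\overline G_h<\overline G_i$, we have $-A\le\overline G_h$ and $\overline G_i\le\overline F_t(V)-R(V)$.
\end{assumption}

Every concave ceiling satisfies Assumption~\ref{as:ceil}. The assumption also allows sags between gradients on which coasting cannot speed the train up and full traction cannot slow it down. Nothing is assumed about the floor or about $G^+$.

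\begin{remark}
Slack in $\beta_i\ge v_i^2$ is energy that the relaxed train carries without moving faster. A real train carries the same energy on a track higher by $(\beta_i-v_i^2)/(2g)$. This suggests the theorem but does not prove it, because the higher track may violate \eqref{eq:track} and because slack in $\alpha_i$ buys extra force. We treat the indices with $p_i\ge\pi_b$ in Part 1 and the remaining indices, where the train brakes fully, in Part 2.
\end{remark}

\begin{lemma}\label{lem:basic}
The multipliers have the following properties.
\begin{enumerate}
\item[(a)] If $F_i>0$ then $p_i\ge\pi_t$, and if $F_i<0$ then $p_i\le\pi_b$. If $p_i>\pi_t$ then $F_i=\overline F_t(1/\alpha_i)$, and if $p_i<\pi_b$ then $F_i=-\overline F_b(1/\alpha_i)$.
\item[(b)] We have $\mu_i^t\le(p_i-\pi_t)^+$, with equality if $1/\alpha_i>w_t$. If $\mu_i^t>0$ then $v_i\ge w_t$. The same holds for $\mu_i^b$, $(\pi_b-p_i)^+$ and $w_b$.
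\item[(c)] If $p_i<\pi_b$ then $n_i<G^-$ and $\beta_i<\beta_{i-1}$. In particular, $p_1\ge\pi_b$.
\item[(d)] $\lambda>0$.
\item[(e)] If $p_i\ge\pi_b$ then $\sigma_i>0$ and $\alpha_i=1/v_i$. If $p_i<0$ then $v_i=u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The traction limits can be active only if $F_i>0$, and the braking limits only if $F_i<0$. So \eqref{eq:KF} gives (a), together with $\mu_i^t+\rho_i^t=(p_i-\pi_t)^+$ and $\mu_i^b+\rho_i^b=(\pi_b-p_i)^+$. A force limit is inactive when $1/\alpha_i$ exceeds the base speed, and a power limit is inactive when $1/\alpha_i$ is below it. Since $v_i\ge1/\alpha_i$, this gives (b). Part (c) follows from (a), $1/\alpha_i\le V$, Assumption~\ref{as:brake} and \eqref{eq:net}.

For (d), suppose that $\lambda\le0$. Then all $\sigma_i=0$ by \eqref{eq:Ka}, and all $p_i\le0$ by \eqref{eq:Kv}. By (c), $p_1=0$ and $\theta=0$. If $p_i=0$, then $\gamma_i=0$ by \eqref{eq:Kv} and $p_{i+1}\ge0$ by \eqref{eq:Kb}, so $p_{i+1}=0$. Thus $\theta$, $\sigma$ and $\gamma$ all vanish, which is excluded.

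For (e), equation \eqref{eq:Kv} gives $\sigma_i>0$ when $p_i>0$, and $\gamma_i>0$ when $p_i<0$. In the remaining case $p_i=\pi_b=0$, part (b) gives $\sigma_i=\lambda>0$.
\end{proof}

\subsection{Proof of exactness: Part 1}
The next lemma is the only step of the proof that uses the optimality of the track.

\begin{lemma}\label{lem:raise}
If $\beta_{k-1}>\beta_k$, then there is an index $j<k$ with $\beta_j\ge\beta_{k-1}$ and $p_j\ge p_k$.
\end{lemma}

\begin{proof}
Let $I=\{a,\dots,k-1\}$ be the longest interval ending at $k-1$ on which $\beta_i\ge\beta_{k-1}$. Since $\beta_0=0$, we have $a\ge1$ and $\beta_{a-1}<\beta_{k-1}$. By \eqref{eq:net},
\begin{equation}\label{eq:partial}
n_k<G_k,\qquad \sum_{i=a}^cG_i<\sum_{i=a}^cn_i\quad(c\in I).
\end{equation}
Suppose, for a contradiction, that $p_i<p_k$ for all $i\in I$.

\emph{Step 1: $n_i<G_k$ for all $i\in I$.} If $p_i<\pi_b$, this follows from Lemma~\ref{lem:basic}(c). Let $\pi_b\le p_i<p_k$. Then $\alpha_i=1/v_i$, $\alpha_k=1/v_k$ and $\mu_i^b=\mu_k^b=0$.

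We claim that $v_i\ge v_k$. Otherwise $v_i<v_k\le u_k<u_i$, so $\gamma_i=0$ and
\[
\sigma_i=Bp_iv_i^2<Bp_kv_k^2\le\sigma_k .
\]
By \eqref{eq:Ka}, $\mu_i^t>\mu_k^t$. Lemma~\ref{lem:basic}(b) then gives $v_k>v_i\ge w_t$, and therefore $\mu_k^t=(p_k-\pi_t)^+\ge\mu_i^t$. This contradiction proves the claim.

Next, $F_k\ge0$ because $p_k>\pi_b$. If $F_i>0$, then $p_k>p_i\ge\pi_t$ and $F_k=\overline F_t(v_k)\ge\overline F_t(v_i)\ge F_i$. So $F_i\le F_k$ in all cases. With $v_i\ge v_k$ and $\beta_i>\beta_k$, this gives $n_i\le n_k<G_k$.

\emph{Step 2: for some $j\in I$, we have $G_j<G_k$ and nodes $j,\dots,k-1$ lie strictly below the ceiling.} If no node of $I$ touches the ceiling, take $j=a$, since $G_a<n_a<G_k$.

Otherwise let $c$ be the last node of $I$ with $H_c=\overline H_c$. Then $G_{c+1}\le\overline G_{c+1}$ and $\sum_{i=a}^c\overline G_i\le\sum_{i=a}^cG_i$. By \eqref{eq:partial}, $\overline G_h<n_h$ for some $a\le h\le c$. We show that $\overline G_{c+1}<G_k$. If $\overline G_{c+1}\le\overline G_h$, this follows from Step 1. If not, Assumption~\ref{as:ceil} gives $n_h>-A$, so $F_h>0$ and $p_k>p_h\ge\pi_t$. Segment $k$ is then at full traction, and
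\[
G_k>n_k\ge\overline F_t(V)-R(V)\ge\overline G_{c+1}.
\]
Thus $G_{c+1}<G_k$. In particular $c+1\ne k$, and we take $j=c+1$.

\emph{Step 3.} Raise nodes $j,\dots,k-1$ by the same small amount. This increases $G_j$ by some $\varepsilon>0$, decreases $G_k$ by $\varepsilon$, and changes no other gradient. By Step 2 the track stays in $\mathcal H$. The cost $J$ does not increase, and $\sum_ip_iG_i$ changes by $\varepsilon(p_j-p_k)<0$. This contradicts \eqref{eq:KH}.
\end{proof}

Define
\[
\Lambda(p,u)=\begin{cases}\lambda&\text{if }u\le w_t,\\ \lambda-P_t(p-\pi_t)^+&\text{if }u>w_t.\end{cases}
\]
This function is non-increasing in each argument.

\begin{lemma}\label{lem:fast}
Every index satisfies $p_i\psi(u_i)\le\Lambda(p_i,u_i)\le\lambda$.
\end{lemma}

\begin{proof}
Call $i$ \emph{fast} if the first inequality fails. A fast index has $p_i>0$, because $\lambda>0$. Hence, if $i$ is fast, so is every $j$ with $p_j\ge p_i$ and $u_j\ge u_i$.

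Suppose that fast indices exist, and let $l$ be one with the largest price. We have $\gamma_l<Cp_l$. Indeed, if $v_l<u_l$ then $\gamma_l=0$. If $v_l=u_l$, then $\sigma_l>0$ by \eqref{eq:Kv}, so $l$ is tight. Lemma~\ref{lem:basic}(b) gives $\sigma_l\le\Lambda(p_l,u_l)<p_l\psi(u_l)$, which is $\gamma_l<Cp_l$ by \eqref{eq:Kv}.

By \eqref{eq:Kb}, $p_{l+1}>p_l>0$. So $l<N$ and $l+1$ is not fast, which forces $u_{l+1}<u_l$. Lemma~\ref{lem:raise} gives an index $j$ with $u_j\ge u_l$ and $p_j\ge p_{l+1}>p_l$. This index is fast, contrary to the choice of $l$.
\end{proof}

Now let $p_i\ge\pi_b$, so that $\sigma_i>0$ and $\alpha_i=1/v_i$. If $v_i<u_i$, then $\gamma_i=0$ and
\[
0<\lambda-P_t\mu_i^t=\sigma_i=Bp_iv_i^2<p_i\psi(u_i)\le\Lambda(p_i,u_i).
\]
This requires $\mu_i^t>0$, so $u_i>v_i\ge w_t$. It then says that $\mu_i^t>(p_i-\pi_t)^+$, contrary to Lemma~\ref{lem:basic}(b). Hence every index with $p_i\ge\pi_b$ is tight.

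\subsection{Proof of exactness: Part 2}
Let $p_i<\pi_b$, so that $\mu_i^t=0$. We prove that
\begin{equation}\label{eq:goal}
\sigma_i>0\qquad\text{and}\qquad\sigma_i\ge p_i\psi(u_i).
\end{equation}
These inequalities imply $\sigma_i>Bp_iv_i^2$, so $\gamma_i>0$ and $i$ is tight.

If $\mu_i^b=0$, then $\sigma_i=\lambda$ and Lemma~\ref{lem:fast} gives \eqref{eq:goal}. Suppose that $\mu_i^b>0$, and let $r<i$ be the last index before $i$ with $p_r\ge\pi_b$. By Lemma~\ref{lem:basic}(b) and (c), $r$ exists and
\begin{equation}\label{eq:dec}
u_r>u_{r+1}>\dots>u_i\ge w_b .
\end{equation}
Define
\[
\tau(p)=\lambda-P_b(\pi_b-p),\qquad \Phi(p,u)=\tau(p)\Big(\frac1u-\frac1V\Big)+p\,(Bu+Cu^2).
\]
We show by induction on $j=r,\dots,i$ that
\begin{equation}\label{eq:inv}
\tau(p_j)>0,\qquad\tau(p_j)\ge p_j\psi(u_j),\qquad\Phi(p_j,u_j)\ge0 .
\end{equation}
For $r<j\le i$ we have $\sigma_j\ge\tau(p_j)$, so \eqref{eq:inv} implies \eqref{eq:goal} at $j$. The case $j=r$ of \eqref{eq:inv} holds because $p_r\ge0$ and $\tau(p_r)\ge\lambda\ge p_r\psi(u_r)$.

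Assume \eqref{eq:inv} for some $j<i$, and write $p,u,p',u'$ for $p_j,u_j,p_{j+1},u_{j+1}$. The index $j$ is tight, by Part 1 if $j=r$ and by \eqref{eq:goal} otherwise. Also $\sigma_j\le\tau(p)$. For $j=r$ this follows from $\sigma_r\le\lambda$, and for $j>r$ equality holds because $u>w_b$. So \eqref{eq:Kv} and \eqref{eq:Kb} give
\begin{equation}\label{eq:z}
p'\ge p-z,\qquad\text{where }z=\frac{\tau(p)-p\psi(u)}{2mu^3}\ge0 .
\end{equation}
By \eqref{eq:dec} and Assumption~\ref{as:mesh}, $2mu^3>P_b$.

\emph{Case 1: $p'\ge0$.} The affine function $\chi(s)=\tau(s)-s\psi(u)$ has slope less than $P_b$. Hence
\[
\chi(p-z)\ge z(2mu^3-P_b)\ge0,\qquad \chi(\pi_b)\ge\lambda-p_r\psi(u_r)\ge0 .
\]
Since $p-z\le p'<\pi_b$, we get $\chi(p')\ge0$, and so $\tau(p')\ge p'\psi(u')$. If $p<0$, then $\tau(p')>\tau(p)>0$. If $p\ge0$, then $P_bz<\tau(p)$, so again $\tau(p')\ge\tau(p)-P_bz>0$. Both terms of $\Phi(p',u')$ are now non-negative.

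\emph{Case 2: $p'<0$.} By Lemma~\ref{lem:basic}(a) and (e) and by \eqref{eq:dec}, we have $v_{j+1}=u'$ and $F_{j+1}\le-P_b/u'$. Equation \eqref{eq:net} and Assumption~\ref{as:brake} give
\begin{equation}\label{eq:Q}
m(u^2-u'^2)\ge Q,\qquad\text{where }Q=P_b\Big(\frac1{u'}-\frac1V\Big)+Bu'+Cu'^2>0 .
\end{equation}
The number $Q$ is the slope of the affine function $\Phi(\cdot,u')$. Direct expansion gives
\[
\Phi(p,u')-\Phi(p,u)-mz(u^2-u'^2)=\frac{(u-u')^2}{2u^3u'}\Big[\tau(p)(2u+u')-Bpu^2u'\Big].
\]
The right side is non-negative, since $\tau(p)>0$ and $\tau(p)\ge Bpu^2$. With \eqref{eq:z} and \eqref{eq:Q} we obtain
\[
\Phi(p',u')\ge\Phi(p,u')-zQ\ge\Phi(p,u)+z\big[m(u^2-u'^2)-Q\big]\ge0 .
\]
The second term of $\Phi(p',u')$ is negative, so the first is positive. As $u'\le V$, this gives $\tau(p')>0>p'\psi(u')$.

This completes the induction, and every index is tight. An optimal solution of Model B is therefore feasible for Model A. Since Model B is a relaxation of Model A, Theorem~\ref{th:main} follows.\qed

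\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, the optimal speed trajectory of Model A is unique. The optimal value is a strictly decreasing and strictly convex function of the feasible journey time.
\end{corollary}

\begin{proof}
Take optimal solutions for times $T_1$ and $T_2$. A proper convex combination of them is feasible in Model B for the combined time, and it has $\beta_i>v_i^2$ wherever the two speeds differ. It is therefore not optimal unless the speeds agree. This gives uniqueness when $T_1=T_2$ and strict convexity when $T_1\ne T_2$. Increasing $\alpha_1$ gives a point of the same cost for a longer time. That point is not tight, so it is not optimal.
\end{proof}

\begin{remark}
A whole line can be designed in one program. Let the station altitudes and the times of the runs be variables, linked by any convex constraints and costs, and let each run satisfy Assumptions \ref{as:brake}--\ref{as:ceil}. Once the linking variables are fixed at their optimal values, each run is an optimal solution of Model B and hence is tight. This includes two directions in separate tunnels that share their stations.
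\end{remark}

\section{Geometry of Exact and Optimal Tracks}
\label{sec:geom}

\subsection{Necessity of concavity}

\begin{theorem}\label{th:conv}
Fix $M$, $\Delta d$ and a profile $\overline H$, and let the other data range over all values satisfying Assumptions \ref{as:brake} and \ref{as:mesh}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\overline H$ is concave.
\item[(ii)] With ceiling $\overline H$, every optimal solution of Model B is tight at every index.
\item[(iii)] On the fixed track $\overline H$, the two models have the same optimal value whenever Model A is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} shows that (i) implies (ii). Taking $\underline H=\overline H$ shows that (ii) implies (iii). Now fix the track at $\overline H$ and suppose that $\delta=(G_{k+1}-G_k)/2>0$ for some $k$. We construct an instance that violates (iii).

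Take $G^-=\min_iG_i$, $G^+=\max_iG_i$, $\Fm>\max_i|G_i|$ and $V_i=V=\sqrt{\delta/m}$. Take $A=0$, $J=0$ and $\eta_t=\eta_b=1$, so that $f=\Delta d\sum_iF_i$. Choose $P_t=P_b\ge\Fm V$ large enough for Assumption~\ref{as:mesh}. The power limits are then redundant in both models, and Assumption~\ref{as:brake} holds. Put
\[
x_i^*=\Fm-\max\{G_i,G_k\}>0,\qquad X=\sum_ix_i^*,\qquad\Theta(x)=\sum_i1/x_i .
\]
Obtain $y$ from $x^*$ by replacing entries $k$ and $k+1$ with their mean, so that $y_k=x_k^*-\delta$ and $y_{k+1}=x_{k+1}^*+\delta$. Then $\kappa=\Theta(y)/\Theta(x^*)<1$. Fix $\xi\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:xi}
X-(x_k^*)^2\,\Theta(x^*)(1/\xi-1)>\kappa X .
\end{equation}
Finally, let $B=L$, $C=1/L$ and $T=L\Delta d\,\Theta(x^*)/\xi$, where $L\to\infty$.

\emph{Model A.} The speeds $\xi x_i^*/L$ meet the journey time, and their forces tend to $\xi x_i^*+G_i\in(-\Fm,\Fm)$. So Model A is feasible for large $L$. At any feasible point, $Lv_i$ lies between $\xi/\Theta(x^*)$ and $\Fm-G_i+\delta$. Hence $v_i\to0$, and along any subsequence with $Lv\to x$ we have
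\[
F_i\to x_i+G_i,\qquad 0<x_i\le\Fm-G_i,\qquad\Theta(x)=\Theta(x^*)/\xi .
\]
The function $s+(x_k^*)^2/s$ is minimized on $(0,\Fm-G_i]$ at $s=x_i^*$. Summing over $i$ shows that $\sum_ix_i$ is at least the left side of \eqref{eq:xi}. So, for large $L$, the optimal value of Model A exceeds $\Delta d(\kappa X+\sum_iG_i)$.

\emph{Model B.} Take $v_i=\xi\kappa y_i/L$ and $\alpha_i=1/v_i$. Take $\beta_i=v_i^2$ for $i\ne k$, and $\beta_k=\delta/m$. The journey time is met. The forces tend to $\xi\kappa y_i+G_i$, with $\delta$ added for $i=k$ and subtracted for $i=k+1$. All these limits lie in $(-\Fm,\Fm)$, so the point is feasible for large $L$. Its cost tends to $\Delta d(\xi\kappa X+\sum_iG_i)$, which is smaller than the bound for Model A.
\end{proof}

\subsection{The best track without obstacles}
The next result shows that the dipped profile familiar from \cite{Hoang,Kim} is globally optimal among all profiles within the gradient limits. Some of its three parts may be empty.

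\begin{theorem}\label{th:shape}
Suppose that Assumptions \ref{as:brake} and \ref{as:mesh} hold, that there is no floor or ceiling, that $J=0$, and that $V_i=V$ for $i<N$. If Model A is feasible, then there are an optimal solution and indices $1\le k_1\le k_2\le N$ such that
\begin{enumerate}
\item[(i)] $G_i=G^-$ for $i<k_1$;
\item[(ii)] $G_i$ is constant for $k_1<i<k_2$, and $v_i$ is constant for $k_1\le i<k_2$;
\item[(iii)] $G_i=G^+$ for $i>k_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Section~\ref{sec:exact} with a horizontal floor and ceiling that are out of reach, so $u_i=v_i$ for all $i$. Assume first that neither $G^-$ nor $G^+$ belongs to the finite set
\[
\mathcal E=\big\{-R(v),\ \overline F_t(v)-R(v)\ :\ v\in\{w_t,V\}\big\}.
\]

\emph{Step 1: $p_1\ge\dots\ge p_N$.} Suppose that $p_{i+1}>p_i$ for some $i<N$. We first show that
\begin{equation}\label{eq:peak}
v_i\in\{w_t,V\}\qquad\text{and}\qquad v_i\ge\max\{v_{i-1},v_{i+1}\}.
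\end{equation}
This is clear if $\nu_i>0$. If $\nu_i=0$, then \eqref{eq:Kv}, \eqref{eq:Kb} and Lemma~\ref{lem:fast} give $\sigma_i<p_i\psi(v_i)\le\Lambda(p_i,v_i)$. By \eqref{eq:goal}, $p_i\ge\pi_b$. Lemma~\ref{lem:basic}(b) now forces $v_i=w_t$ and $p_i\psi(w_t)>\lambda-P_t(p_i-\pi_t)^+$. By Lemma~\ref{lem:fast}, no index $j$ can have both $p_j\ge p_i$ and $v_j>w_t$. So $v_{i+1}\le v_i$, and Lemma~\ref{lem:raise} with $k=i$ gives $v_{i-1}\le v_i$. This proves \eqref{eq:peak}.

By \eqref{eq:peak} and Lemma~\ref{lem:basic}(c), $p_{i+1}>p_i\ge\pi_b$, so $F_{i+1}\ge0$. If $F_i>0$, then $p_{i+1}>\pi_t$ and $F_{i+1}\ge\overline F_t(v_i)$. Hence some $\widehat F\in\{0,\overline F_t(v_i)\}$ satisfies $F_i\le\widehat F\le F_{i+1}$, and \eqref{eq:net} gives
\[
G_i\le n_i\le\widehat F-R(v_i)\le n_{i+1}\le G_{i+1}.
\]
The middle term lies in $\mathcal E$, so $G_i<G^+$ and $G_{i+1}>G^-$. Raising node $i$ slightly is then admissible and contradicts \eqref{eq:KH}.

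\emph{Step 2: the three parts.} By \eqref{eq:KH}, the gradients minimize $\sum_ip_iG_i$ over $[G^-,G^+]^N$ with $\sum_iG_i$ fixed. So there is a threshold $q$ such that $G_i=G^-$ when $p_i>q$ and $G_i=G^+$ when $p_i<q$. We may take $q$ to be one of the prices. By Step 1, the indices with $p_i=q$ form an interval $\{k_1,\dots,k_2\}$, and (i) and (iii) hold.

For $k_1\le i<k_2$, equations \eqref{eq:Kv} and \eqref{eq:Kb} give $\sigma_i=q\psi(v_i)+2\nu_iv_i^3$. Suppose that two such indices have $v_i<v_j$. Then $\nu_i=0$, and $\sigma_i>0$ gives $q>0$, so $\sigma_i<\sigma_j$. But at equal prices, Lemma~\ref{lem:basic}(b) gives $\mu_j^t\ge\mu_i^t$ and $\mu_j^b\ge\mu_i^b$, so $\sigma_j\le\sigma_i$. The speed is therefore a constant $\bar v$ on these nodes.

For $k_1<i<k_2$ we now have $F_i=R(\bar v)+G_i$. Replace these gradients by their mean and keep all the speeds. The constraints still hold, and the cost does not increase because $\phi$ is convex. This gives (ii).

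\emph{Step 3: the excluded limits.} In general, replace the limits by $G^--\varepsilon$ and $G^++\varepsilon$. For small $\varepsilon>0$ they avoid $\mathcal E$ and satisfy Assumption~\ref{as:brake}, and the optimal value does not increase. Let $\varepsilon\to0$ along a subsequence on which $k_1,k_2$ are constant and the solutions converge. The limit is feasible and optimal for the original problem, and it has the stated form.
\end{proof}

\section{Numerical Verification on a Case with a Sag}
\label{sec:num}
Table~\ref{tab:par} lists the parameters of \cite{Lu}, with speeds converted to m/s. We take $g=9.81$~m/s$^2$. For this train, Assumption~\ref{as:mesh} holds for $\Delta d\le74$~m. At a line speed of 120~km/h, Assumption~\ref{as:brake} permits descents of up to $5.5\%$.

\begin{table}[ht]
\centering
\caption{Parameters of the numerical case}
\label{tab:par}
\begin{tabular}{ll@{\qquad}ll}
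\toprule
$T$ & 260 s & $\eta_t,\ \eta_b$ & 0.9, 0.6\\
$M$ & 144 t & $A$ & 3.0016 kN\\
$\Fm$ & 230.81 kN & $B$ & 0.072576 kN\,s/m\\
$P_t,\ P_b$ & 2520 kW & $C$ & 0.00903208 kN\,s$^2$/m$^2$\\
\bottomrule
\end{tabular}
\end{table}

The following case is deliberately short and slow, so that it can be checked by hand. Let $N=3$, $\Delta d=50$~m, $V_i=20$~m/s and $J=0$, and fix the altitudes at $(0,0,-1.5,0)$~m. Then $m=1.44$~t/m and $G=(0,-42.3792,42.3792)$~kN. The first segment is level, as \cite{Lu} requires.

In Model B, take $v=(1,1,0.3125)$, $\alpha_i=1/v_i$ and $\beta=(1,28.5,0.3125^2)$. This point is feasible, with $F\approx(4.523,0.552,4.505)$~kN. The optimal value of Model B is therefore at most $532.3$~kJ.

Model A is feasible, for example at constant speed. Since $\eta_t\phi(F)=F+0.46(-F)^+$, each of its feasible points satisfies
\[
\eta_tf/\Delta d\ \ge\ 3A+mv_3^2+\big[Bv_2+Cv_2^2+0.46(-F_2)^+\big].
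\]
The bracket exceeds $0.5886$. For $v_2\ge5$ its first two terms suffice, and for $v_2<5$ we have $F_2<-2.78$. Also $v_3\ge50/260$, so $mv_3^2>0.0532$. The optimal value of Model A is therefore at least $535.9$~kJ. The relaxation has a gap on this track, and omitting $\beta_N\ge v_N^2$ can only widen it.

Now use the same profile as a floor, under a ceiling at altitude zero and with gradient limits of $\pm3\%$. Theorem~\ref{th:main} applies, and the gap disappears. The slack at node 2 above corresponds to $1.40$~m of altitude, almost the depth of the sag. With the sag filled in, a real train runs at the speeds $(1,1,0.3125)$ for $518.5$~kJ.

\section{Conclusions}
\label{sec:concl}
The relaxation of \cite{Lu} is exact for all trains satisfying Assumptions \ref{as:brake} and \ref{as:mesh} precisely on concave tracks. The best track is typically a dip and so is not concave, yet the relaxation is exact there too, because any sag that would cause slack can be raised with a gain. The profile and the driving can therefore be optimized together, to global optimality, by one convex program.

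The proof relies on the freedom to raise part of the track for one train. It does not cover a profile shared by two directions, lower bounds on the radius of vertical curves, or construction costs that grow with altitude. Model B remains convex with the first two and with convex costs of the third kind, but we have not proved exactness in those settings.

\end{document}
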